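# A Sharp Lower Bound on the Optimal Retention in a Regulated Regime-Switching Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Li (2025) maximize numerically the long-run average reward of an insurer that may invest and pay dividends only above a regulatory threshold $K$. We determine the best lower bound on the optimal retention that holds for every switching environment. We assume that reinsurance is non-cheap, that the minimal retention is positive, and that the minimal dividend rate exceeds the attainable investment return in each regime. Strategies are positive recurrent feedback strategies. Below $K$, the optimal retention is at least an explicit function of the deficit, which does not depend on the number of regimes, the generator, the claim intensities or the asset parameters. In particular, no reinsurance is bought beyond an explicit deficit $L$. Cyclic environments show that the bound is sharp at every point. With $m$ regimes, the supremum of the deficits at which reinsurance can be optimal is $L-\Gamma/m+o(1/m)$, with $\Gamma$ explicit. Above $K$, three regimes suffice to rule out any nontrivial lower bound.

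**Keywords:** long-run average reward; proportional reinsurance; regime switching; risk aversion; maximum principle

## 1. Introduction

In diffusion models with one regime, optimal proportional reinsurance can often be computed. Taksar and Zhou (1998) and Højgaard and Taksar (1999) found the retention explicitly for discounted dividends, together with the surplus at which reinsurance stops. Guan, Xu and Zhou (2023) located a reinsurance barrier in a finite-horizon model by PDE methods.

Under regime switching the Hamilton–Jacobi–Bellman (HJB) equation becomes a coupled system. For dividends alone, Sotomayor and Cadenillas (2011) and Jiang and Pistorius (2012) obtained regime-dependent thresholds and barriers. The latter also bounded the value by one-regime problems built from the extreme coefficients. With reinsurance the system is fully nonlinear. It has been treated by viscosity solutions (Wei, Yang and Wang, 2010; Wang, Xu and Yan, 2026) and by Markov chain approximation (Jin, Yin and Zhu, 2012). We know of no sharp bound on the optimal retention that is uniform over the environment.

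For the average criterion, Zeng and Li (2025) extended the numerical approach of Jin, Yang and Yin (2018) to an insurer with a minimum cash requirement $K$. Below $K$, reinsurance is the only instrument. They regard a closed-form solution as out of reach, and at each node they search the whole retention interval $[M_a,1]$. They also observe that a tighter control set makes this search cheaper. This raises the question of how much of the strategy can be fixed before the environment is known.

This paper answers the question for the retention, under Assumption 2.1 below.

1. At a surplus $K-y<K$, the optimal retention in every regime is at least an explicit number $\underline a(y)$, which equals $1$ for $y\ge L$ (Theorem 4.2).
2. No larger function has this property. With $m$ regimes, the extreme depth of the reinsurance region is $L-\Gamma/m+o(1/m)$ (Theorem 6.3).
3. On any compact interval above $K$, some three-regime environment has a regime in which maximal reinsurance and almost no risky investment are optimal (Theorem 7.1).

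The lower bound comes from a maximum principle for the risk aversion of the value function. Comparison arguments for risk tolerance are known in portfolio theory (Xia, 2011), and bounding a logarithmic derivative by a maximum principle follows Li and Yau (1986). The Harnack inequality of Chen, Chen, Tran and Yin (2019) for switching systems has a constant that depends on the operator, whereas the constants here must be exact and independent of the switching. The extremal examples are suggested by the extremality of Erlang laws among phase-type laws (Aldous and Shepp, 1987; Yao, 2002). The matching argument that produces the factor $3/2$ in $\Gamma$ resembles the one for pulled fronts (Ebert and van Saarloos, 2000).

Section 2 states the model and Section 3 solves its dynamic programming equation. Section 4 proves the lower bound. Section 5 constructs the cyclic environments, and Section 6 proves sharpness and the rate. Section 7 treats the region above the threshold. Section 8 evaluates the constants in an example.

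## 2. Formulation

Let $\alpha(t)$ be a Markov chain on $\mathcal M=\{0,\dots,m-1\}$, $m\ge2$, with irreducible generator $Q=(q_{ij})$. In regime $i$, claims arrive at rate $\lambda_i$, and their first two moments are $\mu_1,\mu_2>0$. The loadings of the insurer and the reinsurer are $\rho$ and $\beta$. The risky asset has return $r_1(i)$ and volatility $\sigma_S(i)$, and the risk-free rate is $r_2$. The control consists of the retention, the risky proportion and the dividend rate:
$$u=(a,s,l)\in\mathcal U=\{a\in[M_a,1],\ s\in[0,M_s],\ l\in[M_l,1],\ s+l\le1\}.$$

Write $z=x-K$ for the excess of the surplus $x$ over the threshold, and put
$$v_i=\lambda_i\mu_2,\qquad \theta=\rho\mu_1/\mu_2,\qquad \eta=\beta\mu_1/\mu_2,\qquad \delta=\eta-\theta .$$
The drift, variance and reward of Zeng and Li (2025) are then
$$
\begin{aligned}
b&=v_i(\eta a-\delta)+\big[r_2+s(r_1(i)-r_2)-(1+r_2)l\big]z^+,\\
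\sigma^2&=v_ia^2+s^2\sigma_S^2(i)(z^+)^2,\qquad f=b+lz^+ .
\end{aligned}
$$
The generator is $\mathcal L^uV=\frac12\sigma^2V''+bV'+QV$. The values of $s$ and $l$ play no role for $z\le0$.

We call $(\rho,\beta,\mu_1,\mu_2,r_2,K,M_a,M_s,M_l)$ the *contract* and $(m,Q,\lambda,r_1,\sigma_S)$ the *environment*. The contract is fixed throughout, and the environment varies.

**Assumption 2.1.** The contract satisfies $0<\rho<\beta$, $r_2>0$, $0<M_a<1$, $M_s>0$, $M_s+M_l\le1$ and $\kappa_*:=(1+r_2)M_l-r_2>0$. Every environment satisfies $\lambda_i>0$, $\sigma_S(i)>0$, $r_1(i)>r_2$ and
$$\kappa_i:=\kappa_*-M_s(r_1(i)-r_2)>0 .$$

This assumption is in force everywhere below, and it holds in the example of Zeng and Li. It gives $b\le v_i\theta-\kappa_iz^+$. Set
$$P_i=M_l/\kappa_i\ge1,\qquad \bar P=\max_iP_i .$$
By choosing $r_1(i)$, we can give $P_i$ any value larger than $M_l/\kappa_*$.

As in Zeng and Li, we consider Borel feedback strategies under which the controlled process is positive recurrent, and we call them *admissible*. If $\nu^u$ is the invariant distribution, the long-run average reward is $\gamma(u)=\int f\,d\nu^u$. Its supremum is $\bar\gamma$.

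## 3. Dynamic programming equation

We work with the marginal value $p_i=1+V'(\cdot,i)$. Define
$$\mathcal H_i(z,p,\xi)=\max_{u\in\mathcal U}\big\{\tfrac12\sigma^2\xi+bp+lz^+\big\}.$$
The differentiated HJB system is
$$h_i'+(Qp)_i=0,\qquad h_i=\mathcal H_i(z,p_i,p_i'). \tag{1}$$
We call $h_i$ the flux. Since $\sigma^2\ge v_iM_a^2$, its definition can be inverted as $p_i'=F_i(z,p_i,h_i)$. The function $F_i$ is locally Lipschitz. For bounded $z$, it is uniformly Lipschitz in $(p,h)$, and its slope in $h$ has a positive lower bound.

The following *compactness argument* is used several times. Suppose a family of functions and the derivatives of their fluxes are locally bounded. The mean value theorem bounds each $p'$, and hence each flux, at some point of a fixed unit interval. The fluxes are then locally bounded, and the derivatives $p'=F(z,p,h)$ are locally bounded and uniformly Lipschitz. So the family is relatively compact in $C^1_{\rm loc}$.

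**Lemma 3.1.** *For each $n\ge1$, system (1) has a solution $p^n$ on $[-n,n]$ with $p^n_i(\pm n)=1$ and $1\le p_i^n\le\bar P$. A subsequence converges in $C^1_{\rm loc}$ to a solution $p$ on $\mathbb R$.*

*Proof.* Let $q_i=-q_{ii}>0$. For continuous $\varphi$, consider the scalar problem
$$p'=F_i(z,p,h),\qquad h'=q_ip-\varphi,\qquad p(\pm n)=1 .$$
Solve forward from $p(-n)=1$. The system is cooperative, so raising $h(-n)$ by $d>0$ raises $h$ by at least $d$ everywhere. It therefore raises $p(n)$ by at least a fixed multiple of $d$. By continuity, exactly one value of $h(-n)$ gives $p(n)=1$.

The scalar problem also has a comparison principle. Suppose $\underline h'\ge q_i\underline p-\varphi$ and $\bar h'\le q_i\bar p-\varphi$ almost everywhere, with $\underline p\le\bar p$ at $\pm n$. On a component of $\{\underline p>\bar p\}$, the difference $\underline h-\bar h$ would be strictly increasing. It is nonnegative at the left end and nonpositive at the right end, so no such component exists.

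For a constant $C\ge1$,
$$\mathcal H_i(z,C,0)=v_i\theta C+(M_l-\kappa_iC)z^+ . \tag{2}$$
This is nondecreasing in $z$ for $C=1$ and nonincreasing for $C=\bar P$. Start from $p\equiv1$ and repeatedly solve the scalar problems with $\varphi=\sum_{j\ne i}q_{ij}p_j$. By comparison, the iterates increase and stay in $[1,\bar P]$. The compactness argument gives first $p^n$ and then $p$. ∎

For each environment, fix such a solution $p$ and define the *risk aversion* $A_i=-p_i'/p_i$. Let
$$\hat a(A)=1\quad(A\le\eta),\qquad \hat a(A)=\max\{M_a,\eta/A\}\quad(A>\eta).$$
The maximizer $u^*$ in (1) is unique, apart from the irrelevant values of $s,l$ on $z\le0$. With $1/0=\infty$, it is
$$a^*=\hat a(A_i),\qquad s^*=\min\Big\{M_s,\frac{r_1(i)-r_2}{\sigma_S^2(i)\,z^+A_i^+}\Big\},\qquad l^*=M_l . \tag{3}$$

**Lemma 3.2.** *Suppose $a^*=1$ for all sufficiently negative $z$. Then $u^*$ is admissible and optimal. Every optimal strategy agrees with it almost everywhere, apart from the values of $s,l$ on $z\le0$.*

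*Proof.* Let $\pi$ be the invariant distribution of $Q$. By (1), $\gamma=\sum_i\pi_ih_i$ is constant. Choose $w$ with $Qw=\gamma\mathbf 1-h(0)$ and put $V(z,i)=w_i+\int_0^z(p_i-1)$. Then
$$\Delta^u:=\gamma-\mathcal L^uV-f\ge0,$$
with equality exactly at the maximizers.

Let $u$ be admissible. A smooth nonnegative function $\psi$ that equals $z^+$ for $|z|\ge1$ satisfies $\mathcal L^u\psi\le C-(\min_i\kappa_i)z^+$. Hence $\int z^+d\nu^u<\infty$.

Take a smooth cutoff $0\le\chi\le1$ with compact support, equal to $1$ on $[-1,1]$, and put $\chi_N=\chi(\cdot/N)$. Since $V'$ is bounded,
$$\mathcal L^u(\chi_NV)=\chi_N(\gamma-f-\Delta^u)+O\big((1+z^+)\mathbf 1_{\{|z|\ge N\}}\big).$$
The left side has $\nu^u$-integral zero. Letting $N\to\infty$ gives
$$\gamma(u)=\gamma-\int\Delta^u\,d\nu^u .$$
Between switches the surplus is a nondegenerate scalar diffusion, whose resolvent has a positive density. So $\nu^u$ is equivalent to Lebesgue measure in each regime. Thus $\gamma(u)=\gamma$ if and only if $\Delta^u=0$ almost everywhere.

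Finally, the coefficients under $u^*$ are locally Lipschitz, and $\mathcal L^{u^*}\sqrt{1+z^2}$ is below a negative constant outside a compact set. This drift condition implies positive recurrence (Yin and Zhu, 2010, Chapters 3 and 4). ∎

The hypothesis of Lemma 3.2 always holds, as the next section shows.

## 4. Lower bound on the retention

### 4.1. The equation for the risk aversion

Below the threshold we use the deficit $y=-z$ as the variable and denote $d/dy$ by a dot. Then $A_i=\dot p_i/p_i$. Put
$$G(\phi,\xi)=\max_{M_a\le a\le1}\big\{(\eta a-\delta)\phi-\tfrac12a^2\xi\big\},\qquad \mathcal N\phi=\frac{d}{dy}G(\phi,\dot\phi).$$
Let $\tilde Q=(q_{ij}/v_i)$, which is again a generator. For $y\ge0$, system (1) becomes
$$\mathcal Np_i=(\tilde Qp)_i . \tag{4}$$
The function $G$ is subadditive and positively homogeneous. For $\phi\ge0$ and $r\ge0$,
$$G(\phi,\xi)\ge\theta\phi-\tfrac12\xi,\qquad G(\phi,\xi)\ge-r\ \Longrightarrow\ \xi\le2M_a^{-2}(\theta\phi+r). \tag{5}$$
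The first inequality is an equality when $\xi\le\eta\phi$.

Let $H(A)=G(1,A)$, so that $H\in C^1$ and $H'=-\hat a^2/2$. Set
$$\Phi(A)=AH(A),\qquad c_*=\theta^2/2 .$$
For $A\le\eta$ we have $\Phi(A)=c_*-(A-\theta)^2/2$. For $A\ge\eta$ we have $\Phi(A)\le\eta^2/2-\delta A\le c_*-\delta^2/2$. For $c\ge c_*$ define
$$T_c(A)=\int_A^\infty\frac{\hat a(\xi)^2}{2(c-\Phi(\xi))}\,d\xi .$$
This function is finite on $\mathbb R$ when $c>c_*$. The function $T_{c_*}$ is infinite on $(-\infty,\theta]$ and is a decreasing bijection from $(\theta,\infty)$ onto $(0,\infty)$. Our bound is expressed by
$$\bar A=T_{c_*}^{-1},\qquad \underline a(y)=\hat a(\bar A(y)),\qquad L=T_{c_*}(\eta). \tag{6}$$
These objects depend only on $\theta$, $\eta$ and $M_a$. Direct integration gives
$$\bar A(y)=\frac1y+O(1)\quad(y\downarrow0),\qquad \bar A(y)=\theta+\frac1{y-L+1/\delta}\quad(y\ge L). \tag{7}$$

Suppose $\phi>0$, and that $\phi$ and $G(\phi,\dot\phi)$ are $C^1$. Write $A=\dot\phi/\phi$ and $R=\mathcal N\phi/\phi$. Since $H(A)=G(\phi,\dot\phi)/\phi$, the function $A$ is $C^1$. Differentiating $\phi H(A)$ gives, for $c>c_*$,
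$$R=\Phi(A)-\tfrac12\hat a(A)^2\dot A,\qquad \frac{d}{dy}\big[T_c(A)-y\big]=\frac{R-c}{c-\Phi(A)} . \tag{8}$$

### 4.2. Maximum principle

**Lemma 4.1.** *Let $c>c_*$, and let $p$ be a positive solution of (4) on $[0,Y]$. If $T_c(A_i(Y))\ge Y$ for all $i$, then $T_c(A_i(y))\ge y$ for all $i$ and all $y\in[0,Y]$.*

*Proof.* Put $D_i=T_c(A_i)-y$ and $e_i=c-\Phi(A_i)>0$. By (4) and (8),
$$e_i\dot D_i=(\tilde Qp)_i/p_i-c .$$
So $D_i$ is $C^2$, and
$$e_i\ddot D_i+\dot e_i\dot D_i=\sum_{j\ne i}\tilde q_{ij}\frac{p_j}{p_i}(A_j-A_i). \tag{9}$$
Choose $N>0$ with $Ne_i+\dot e_i>0$ on $[0,Y]$ for all $i$, and let $\varepsilon>0$. Suppose $D_i(y)-\varepsilon e^{Ny}$ attains its minimum over $(y,i)$ at a point with $0<y<Y$.

At that point $A_i\ge A_j$ for every $j$, because $T_c$ is decreasing. The right side of (9) is therefore nonpositive. The left side is at least $\varepsilon Ne^{Ny}(Ne_i+\dot e_i)>0$, a contradiction.

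Hence the minimum is attained at $0$ or $Y$, where $D_i\ge0$. Let $\varepsilon\downarrow0$. ∎

**Theorem 4.2.** *Under Assumption 2.1, in every environment, (3) is the essentially unique optimal strategy. For all $i\in\mathcal M$ and $y>0$,*
$$A_i(y)\le\bar A(y),\qquad a^*(K-y,i)\ge\underline a(y).$$
*In particular, no reinsurance is bought at any surplus $x\le K-L$.*

*Proof.* Each $p_i^n$ attains its minimum at $y=n$, so its risk aversion satisfies $A_i^n(n)\le0$. Since $T_c(0)\to\infty$ as $c\downarrow c_*$, Lemma 4.1 applies on $[0,n]$ when $c$ is close to $c_*$. Thus
$$T_{c_*}(A_i^n(y))\ge T_c(A_i^n(y))\ge y,$$
which means $A_i^n\le\bar A$. Let $n\to\infty$ and use that $\hat a$ is nonincreasing. In particular $a^*=1$ for $y\ge L$, so Lemma 3.2 applies. ∎

**Remark 1.** The condition $p_i=1$ is the reflecting condition $V_x=0$ of Zeng and Li. The same proof therefore bounds the maximizing retention in their HJB equation on $[-B,B]$.

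### 4.3. The region without reinsurance

For $y\ge L$, system (4) is linear: $\frac12\ddot p-\theta\dot p+\tilde Qp=0$. Let $\tau_y$ be the time at which a standard Brownian motion with drift $-\theta$, started at $y>0$, reaches $0$. Since $p$ is bounded, optional stopping gives
$$p(L+y)=\mathbb E\big[e^{\tau_y\tilde Q}\big]\,p(L). \tag{10}$$
The density of $\tau_y$ is $y(2\pi t^3)^{-1/2}e^{\theta y-y^2/(2t)-c_*t}$. For positive $\psi$ of at most polynomial growth, it follows that
$$\frac d{dy}\log\mathbb E\psi(\tau_y)=\theta+\frac1y-y\,\langle t^{-1}\rangle_{\psi,y}. \tag{11}$$
Here $\langle\cdot\rangle_{\psi,y}$ is the average with respect to the weight $\psi(t)t^{-3/2}e^{-y^2/(2t)-c_*t}$ on $(0,\infty)$.

## 5. Extremal environments

### 5.1. Slow regimes

The values $p_i(0)$ are determined by the problem on both sides of the threshold. The next lemma lets us prescribe them approximately.

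**Lemma 5.1.** *If $v_i\le1$, then $\sup_{z\ge0}|p_i-P_i|\le C\sqrt{v_i}$. The constant depends only on the contract, on $\bar P$ and on $|q_{ii}|/v_i$.*

*Proof.* We use the variable $z$. By (1), $|h_i'|\le Cv_i$. At some point of $(-1,0)$ we have $|p_i'|\le\bar P$, and there $|h_i|\le Cv_i$. Hence $|h_i(z)|\le Cv_i(1+z)$ for $z\ge0$.

Let $w=p_i-P_i$. By (2), $\mathcal H_i(z,P_i,0)=v_i\theta P_i$. The difference $h_i-v_i\theta P_i$ lies between the minimum and the maximum over $\mathcal U$ of $\frac12\sigma^2w'+bw$. Since $\mathcal U$ is connected, it equals this expression for some $u=u(z)$. Wherever $w\ne0$, the bound $b\le v_i\theta-\kappa_iz$ then gives
$$\tfrac12\sigma^2|w|'\ge\kappa_iz|w|-C_1v_i(1+z),\qquad v_iM_a^2\le\sigma^2\le1+\sigma_S^2(i)z^2 . \tag{12}$$

Suppose $|w|>2C_1v_i(1+z)/(\kappa_iz)$ at some $z>0$. The right side is decreasing, while $|w|$ increases as long as the inequality holds. So the inequality persists for all larger $z$. Then $|w|'\ge\kappa_iz|w|/(1+\sigma_S^2(i)z^2)$, which makes $w$ unbounded. This contradicts Lemma 3.1.

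Therefore $|w|\le C\sqrt{v_i}$ for $z\ge\sqrt{v_i}$. On $[0,\sqrt{v_i}]$, (12) gives $|w|'\ge-4C_1/M_a^2$, which extends the bound to that interval. ∎

### 5.2. Cyclic environments

Fix $m$ and a small $\varepsilon>0$. Define the environment $\mathcal E(m,\varepsilon)$ as follows.

- In all regimes, $v_k=v$ and $\sigma_S(k)=1$.
- The only transitions are $k\to k-1 \pmod m$, at rate $v\varepsilon$.
- The returns are such that $P_0=\varepsilon^{-m}$ and $P_k=2M_l/\kappa_*$ for $k\ge1$.
- The number $v$ is so small that $|p_k(0)-P_k|\le1$ for all $k$. This is possible by Lemma 5.1.

In regime $k$, the insurer is $k$ transitions away from the one regime with a high return.

**Lemma 5.2.** *Along a sequence $\varepsilon\downarrow0$, the functions $\phi_k^\varepsilon(y)=\varepsilon^{m-k}p_k(y)$ converge in $C^1_{\rm loc}[0,\infty)$ to functions $\phi_k$ with*
$$\phi_0\equiv1,\qquad \mathcal N\phi_k=\phi_{k-1},\qquad \phi_k(0)=0<\dot\phi_k(0)\quad(1\le k<m).$$
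*Each $\phi_k$ is positive on $(0,\infty)$ and is a polynomial of degree $k$ on $[L,\infty)$. The function $B_k=\dot\phi_k/\phi_k$ satisfies $B_k\le\bar A$. For $k\ge1$, it also satisfies $B_k=1/y+O(1)$ as $y\downarrow0$.*

*Proof.* We have $0<\phi_0^\varepsilon\le1$, $\phi_0^\varepsilon(0)\to1$ and $|\mathcal N\phi_0^\varepsilon|\le\varepsilon$. For $k\ge1$,
$$\mathcal N\phi_k^\varepsilon=\phi_{k-1}^\varepsilon-\varepsilon\phi_k^\varepsilon,\qquad \phi_k^\varepsilon(0)\to0 .$$

First we bound these functions. Take any $Y$ with $\bar A(Y)\le3\theta/2$, and let $y^*$ maximize $\phi=\phi_k^\varepsilon$ on $[0,Y]$. Suppose $\phi(y^*)>\phi(0)$. Then either $\dot\phi(y^*)=0$ or $y^*=Y$. In both cases Theorem 4.2 and (5) give $G(\phi,\dot\phi)\ge\theta\phi/4$ at $y^*$. At the last point before $y^*$ where $\phi=\phi(0)$, we have $\dot\phi\ge0$ and so $G(\phi,\dot\phi)\le\theta\phi(0)$. Integrating between the two points gives
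$$\frac\theta4\max_{[0,Y]}\phi_k^\varepsilon\le\theta\phi_k^\varepsilon(0)+\int_0^Y\phi_{k-1}^\varepsilon .$$
This also holds if the maximum is at $0$. By induction on $k$ the functions are locally bounded, and the compactness argument gives nonnegative limits with locally Lipschitz derivatives.

The flux $G(\phi_0,\dot\phi_0)$ is constant. So $\phi_0$ solves an autonomous Lipschitz equation of first order and is monotone. It starts at its maximum $1$, hence is nonincreasing. Then $\theta\phi_0-\dot\phi_0/2$ is constant, and boundedness forces $\phi_0\equiv1$.

Assume inductively that $\phi_{k-1}>0$ on $(0,\infty)$. If $\phi_k(y_1)=\dot\phi_k(y_1)=0$ for some $y_1\ge0$, then $G(\phi_k,\dot\phi_k)>0$ on $(y_1,\infty)$. By (5) and Gronwall's inequality, $\phi_k$ vanishes there, a contradiction. This proves positivity, $\dot\phi_k(0)>0$ and the expansion of $B_k$ at $0$.

The bound $B_k\le\bar A$ follows from Theorem 4.2. Hence $\theta\dot\phi_k-\ddot\phi_k/2=\phi_{k-1}$ on $[L,\infty)$. Inductively, $\phi_k$ is there a polynomial of degree $k$ plus a multiple of $e^{2\theta y}$. That multiple is zero because $\bar A(y)\to\theta$. ∎

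### 5.3. Comparison of the limits

**Lemma 5.3.** *Let $\phi,\tilde\phi\in C^1[0,\infty)$. Suppose that:*

- *$\phi$, $\tilde\phi$, $\mathcal N\phi$ and $\mathcal N\tilde\phi$ are positive and continuous on $(0,\infty)$;*
- *$\phi(0)=0<\dot\phi(0)$, and $\tilde\phi(0)>0$ or $\dot{\tilde\phi}(0)>0$;*
- *for large $y$, both functions are polynomials, with $\deg\phi\ge\deg\tilde\phi\ge1$.*

*If $\mathcal N\phi/\mathcal N\tilde\phi$ is nondecreasing, then so is $\phi/\tilde\phi$.*

*Proof.* Use the notation of (8), and suppose $(y_1,y_2)$ is a component of $\{A<\tilde A\}$. On it, $\phi/\tilde\phi$ is strictly decreasing, so $R/\tilde R$ is strictly increasing.

If $y_2<\infty$, then $A=\tilde A$ and $\dot A\ge\dot{\tilde A}$ at $y_2$, so $R(y_2)\le\tilde R(y_2)$ by (8). If $y_2=\infty$, the two degrees must have a common value $k$, and both $R$ and $\tilde R$ are asymptotic to $k\theta/y$. In either case $R<\tilde R$ on $(y_1,y_2)$.

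If $y_1=0$, then $\tilde\phi(0)=0$, since a positive ratio cannot decrease from $0$. If $y_1>0$, then $A(y_1)=\tilde A(y_1)$. In both cases we may multiply $\tilde\phi$ by a positive constant so that the two functions have the same value and derivative at $y_1$.

Now $d=\tilde\phi-\phi>0$ on $(y_1,y_2)$, and $\mathcal N\tilde\phi=\tilde R\tilde\phi>R\phi=\mathcal N\phi$ there. Hence
$$G(d,\dot d)\ge G(\tilde\phi,\dot{\tilde\phi})-G(\phi,\dot\phi)>0 .$$
By (5), $\dot d\le2\theta M_a^{-2}d$. Since $d(y_1)=0$, this contradicts $d>0$. ∎

**Lemma 5.4.** *The functions $B_k$ do not depend on $m$ or on the sequence in Lemma 5.2. They satisfy $0=B_0\le B_1\le B_2\le\cdots$, and for $k\ge2$,*
$$B_k(y)\ge\theta+\frac1{y+1/\delta}-\frac{c_*(y+1/\delta)}{k-3/2}. \tag{13}$$

*Proof.* Independence follows by induction on $k$, applying Lemma 5.3 in both directions to two families of limits.

For large $y$ we have $B_1>0$. At the right end of a component of $\{B_1<0\}$, (8) would give $1/\phi_1=-\dot B_1/2\le0$. So $B_1\ge0$. Applying Lemma 5.3 successively to the pairs $(\phi_{k+1},\phi_k)$ gives $B_{k+1}\ge B_k$.

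Let $\tilde\phi_k(y)=\mathbb E[\tau_{y+1/\delta}^k]/k!$. Expand $\mathbb Ee^{r\tau_y}=\exp\{y(\theta-\sqrt{\theta^2-2r})\}$ in powers of $r$. This shows that $\tilde\phi_k$ is a polynomial of degree $k$ and that $\theta\dot{\tilde\phi}_k-\ddot{\tilde\phi}_k/2=\tilde\phi_{k-1}$. By (11), its logarithmic derivative is at most $\theta+\delta=\eta$. Therefore $\mathcal N\tilde\phi_k=\tilde\phi_{k-1}$. Lemma 5.3 and induction give $B_k\ge\dot{\tilde\phi}_k/\tilde\phi_k$.

Finally, for $\psi=t^k$, integration by parts gives
$$\big\langle(k-\tfrac32)t^{-1}+\tfrac12y^2t^{-2}\big\rangle_{\psi,y}=c_* .$$
So $\langle t^{-1}\rangle_{\psi,y}\le c_*/(k-3/2)$, and (13) follows from (11). ∎

## 6. Convergence as the number of regimes grows

Let $L_m$ be the supremum of all $y>0$ such that $a^*(K-y,i)<1$ in some regime of some environment with $m$ regimes. We estimate the risk aversion at the large deficit
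$$Y=m^{2/5},$$
and then carry the estimate back toward the threshold.

### 6.1. Estimates at a large deficit

**Lemma 6.1.** *As $m\to\infty$, uniformly over environments with $m$ regimes and over $i$,*
$$A_i(Y)\le\theta+\frac1Y-(c_*-o(1))\frac Ym .$$

*Proof.* Let $\psi(t)=(e^{t\tilde Q}p(L))_i$ and
$$\hat\psi(c)=\int_0^\infty\psi(1+t)e^{-ct}\,dt=\big((cI-\tilde Q)^{-1}e^{\tilde Q}p(L)\big)_i .$$
For a generator $\tilde Q$, both $\det(cI-\tilde Q)$ and the entries of $\operatorname{adj}(cI-\tilde Q)$ are polynomials in $c$ with nonnegative coefficients. This is the matrix-forest theorem (Chebotarev and Agaev, 2002). The determinant has degree $m$, so $c^m\hat\psi(c)$ is nondecreasing on $(0,\infty)$.

Let $S$ have density proportional to $\psi(1+t)e^{-c_*t}$. Then $\mathbb Ee^{rc_*S}\le(1-r)^{-m}$ for $0<r<1$. For fixed $\omega>0$, Chernoff's inequality gives
$$\mathbb P\{S>(1+\omega)m/c_*\}\le e^{-mI},\qquad I=\omega-\log(1+\omega)>0 .$$

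Put $t_1=1+(1+\omega)m/c_*$ and $y=Y-L$. The factor $t^{-3/2}e^{-y^2/(2t)}$ is at most $1$ on $[t_1,\infty)$ and at least $t_1^{-3/2}e^{-y^2/2}$ on $[1,t_1]$. Since $y^2\le m^{4/5}$,
$$\langle\mathbf 1_{\{t>t_1\}}\rangle_{\psi,y}\le t_1^{3/2}e^{y^2/2}\frac{e^{-mI}}{1-e^{-mI}}\longrightarrow0 .$$
As $\omega$ is arbitrary, $\langle t^{-1}\rangle_{\psi,y}\ge(c_*-o(1))/m$. The claim follows from (10) and (11), because $1/y-1/Y=O(Y^{-2})=o(Y/m)$. ∎

**Lemma 6.2.** *Let $c=c_*+\chi/m$ with $\chi>0$ fixed. Uniformly for bounded $\zeta$,*
$$T_c\Big(\theta+\frac1Y-\zeta\frac Ym\Big)-Y=m^{1/5}\Big(\zeta-\frac{2\chi}3\Big)+O(1).$$

*Proof.* Put $w=1/Y-\zeta Y/m$, and note that $Y^3/m=m^{1/5}$ and $Y^5/m^2=1$. Then
$$T_c(\theta+w)=T_c(\eta)+\int_w^\delta\frac{d\xi}{\xi^2+2\chi/m}=\frac1w-\frac{2\chi}{3mw^3}+O(1).$$
Also $1/w=Y+\zeta m^{1/5}+O(1)$ and $1/(mw^3)=m^{1/5}+O(1)$. ∎

### 6.2. Sharpness and the exact rate

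**Theorem 6.3.** *For every contract satisfying Assumption 2.1, the following hold.*

*(i) There are $\varepsilon_m>0$ such that, in the environments $\mathcal E(m,\varepsilon_m)$,*
$$a^*(K-y,m-1)\longrightarrow\underline a(y)\qquad(m\to\infty),$$
*locally uniformly in $y>0$. Thus the bound of Theorem 4.2 cannot be raised at any point.*

*(ii) As $m\to\infty$,*
$$L_m=L-\frac\Gamma m+o\Big(\frac1m\Big),\qquad \Gamma=\frac{3\theta^2}8\int_\eta^\infty\frac{\hat a(\xi)^2}{(c_*-\Phi(\xi))^2}\,d\xi .$$

*Proof.* Differentiating $T_c(\eta)$ in $c$ gives
$$T_{c_*+\chi/m}(\eta)=L-\frac{2\chi}{3c_*}\,\frac\Gamma m+O(m^{-2}). \tag{14}$$

*Step 1: the upper bound on $L_m$.* Take $0<\chi<3c_*/2$ and $c=c_*+\chi/m$. By Lemmas 6.1 and 6.2, for large $m$ every environment satisfies $T_c(A_i(Y))\ge Y$ for all $i$. Lemma 4.1 then gives $T_c(A_i(y))\ge y$ on $[0,Y]$.

If $a^*(K-y,i)<1$, then $A_i(y)>\eta$ and $y<L<Y$, so $y<T_c(\eta)$. Hence $L_m\le T_c(\eta)$. Letting $\chi\uparrow3c_*/2$ in (14) gives
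$$\liminf_{m\to\infty} m(L-L_m)\ge\Gamma .$$

*Step 2: a regime in which $R$ is almost constant.* Fix $0<\omega<1$ and put $k_0=\lfloor(1-\omega)m\rfloor$. We claim that
$$\int_0^Y(B_{m-1}-B_{k_0})\,dy\longrightarrow0 . \tag{15}$$
On a fixed interval $(0,Y_1]$ with $Y_1>L$, this follows by dominated convergence. Indeed, the $B_k$ increase to a limit, and $\bar A-B_1$ is bounded there by (7) and Lemma 5.2. On $[Y_1,Y]$, use $B_{m-1}\le\bar A$ together with (7) and (13). They bound the integral by $C/Y_1+O(Y^2/m)$. Since $Y^2/m\to0$ and $Y_1$ is arbitrary, (15) follows.

The integral in (15) is a sum of about $\omega m$ nonnegative terms $\int_0^Y(B_k-B_{k-1})$. So for some $k=k(m)$ with $k_0<k<m$, this term is $o(1/m)$. The function $R_k=\mathcal N\phi_k/\phi_k=\phi_{k-1}/\phi_k$ has logarithmic derivative $B_{k-1}-B_k$. Therefore
$$\sup_{(0,Y]}R_k\le\big(1+o(1/m)\big)\inf_{(0,Y]}R_k . \tag{16}$$

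*Step 3: the size of that constant.* Take
$$\chi'>\chi>\frac{3c_*}{2(1-\omega)},\qquad c=c_*+\frac\chi m,\qquad c'=c_*+\frac{\chi'}m .$$
By (13),
$$B_k(Y)\ge\theta+\frac1Y-\Big(\frac{c_*}{1-\omega}+o(1)\Big)\frac Ym .$$
Lemma 6.2 gives $T_c(B_k(Y))-Y<0$ for large $m$. On the other hand, $T_c(B_k(y))-y\to0$ as $y\downarrow0$. By (8), $R_k<c$ at some point of $(0,Y)$. By (16), $R_k<c'$ on all of $(0,Y]$ for large $m$. Integrating (8) with $c'$ from $0$, and using $B_{m-1}\ge B_k$, we obtain
$$T_{c'}(B_{m-1}(y))<y\qquad(0<y\le Y). \tag{17}$$

*Step 4: conclusion.* At $y=T_{c'}(\eta)$, (17) says that $B_{m-1}(y)>\eta$. By Lemma 5.2, the inequality $A_{m-1}(y)>\eta$ holds in some environment $\mathcal E(m,\varepsilon)$. So $L_m\ge T_{c'}(\eta)$. We may take $\chi'$ arbitrarily close to $3c_*/2$, so (14) gives $\limsup m(L-L_m)\le\Gamma$. This proves (ii).

Since $c'\to c_*$, (17) and $B_{m-1}\le\bar A$ show that $B_{m-1}\uparrow\bar A$ pointwise. By Dini's theorem, the convergence is locally uniform on $(0,\infty)$. Choose $\varepsilon_m$ so that $|A_{m-1}-B_{m-1}|\le1/m$ on $[1/m,m]$. Since $\hat a$ is Lipschitz, (i) follows. ∎

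## 7. The region above the threshold

**Theorem 7.1.** *Fix a contract and values $r_1(2),\sigma_S(2)$ allowed by Assumption 2.1. For every compact interval $I\subset(K,\infty)$ and every $s_0>0$, there is a three-regime environment with these values, satisfying Assumption 2.1, in which*
$$a^*(x,2)=M_a,\qquad s^*(x,2)\le s_0\qquad(x\in I).$$

*Proof.* By (3), it suffices to make $A_2$ arbitrarily large on $I$. Fix $q>0$. Let the nonzero off-diagonal entries of $\tilde Q$ be $\tilde q_{21}=q$ and $\tilde q_{10}=\tilde q_{02}=1$. For small $\varepsilon$, take
$$P_0=v_2=1/\varepsilon,\qquad P_1=2M_l/\kappa_*,\qquad \sigma_S(0)=\sigma_S(1)=1 .$$
By Lemma 5.1, we can choose $v_0,v_1$ so small that $|p_i-P_i|\le1$ on $z\ge0$ for $i=0,1$.

Consider $\varepsilon p_i\in(0,1]$ as functions of $y=-z\in\mathbb R$. The normalized Hamiltonian of regime 2 satisfies
$$\frac{\varepsilon}{v_2}\mathcal H_2\Big(z,\frac\phi\varepsilon,-\frac\xi\varepsilon\Big)\longrightarrow G(\phi,\xi)$$
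locally uniformly. Its local Lipschitz bounds and the lower bound on the size of its slope in $\xi$ are uniform in $\varepsilon$. By the compactness argument, along a subsequence $\varepsilon p_i\to\varphi_i$ in $C^1_{\rm loc}[0,\infty)$ for $i=0,1$, and $\varepsilon p_2\to\varphi_2$ in $C^1_{\rm loc}(\mathbb R)$. Moreover $\varphi_0(0)=1$, and $\varepsilon p_1\to0$ uniformly on $y\le0$, where we set $\varphi_1=0$. The limits satisfy
$$\mathcal N\varphi_2=q(\varphi_1-\varphi_2)\ \text{ on }\mathbb R,\qquad \mathcal N\varphi_1=\varphi_0-\varphi_1\ \text{ on }(0,\infty).$$

We claim that $\varphi_2>0$. At a zero $y_1$, the derivative and the flux of $\varphi_2$ also vanish. Since $\mathcal N\varphi_2\ge-q\varphi_2$, (5) gives
$$\dot\varphi_2\le C\Big(\varphi_2+\int_{y_1}^y\varphi_2\Big)\quad(y>y_1),\qquad -\dot\varphi_2\le2q\int_y^{y_1}\varphi_2\quad(y<y_1).$$
By Gronwall's inequality, $\varphi_2\equiv0$. The two equations then force $\varphi_1\equiv0$ and $\varphi_0\equiv0$, contradicting $\varphi_0(0)=1$.

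Let $A=\dot\varphi_2/\varphi_2$. For $z>0$, (8) with $R=-q$ reads
$$\tfrac12\hat a(A)^2\,\frac{dA}{dz}=-(\Phi(A)+q).$$
Let $A_-$ be the negative root and $A_+$ the smallest positive root of $\Phi=-q$. If $A<A_+$ at some $z>0$, then $A\to A_-<0$ as $z\to\infty$, and $\varphi_2$ is unbounded. Hence $A\ge A_+$ for all $z>0$.

Since $A_+\to\infty$ as $q\to\infty$, it remains to choose $q$ large and then $\varepsilon$ small. ∎

## 8. Numerical example and further remarks

### 8.1. Numerical example

The example of Zeng and Li (2025) has $\theta=0.15$, $\eta=0.25$, $M_a=0.4$ and $K=2$. It satisfies Assumption 2.1, with $\kappa_0=0.02524$ and $\kappa_1=0.03424$. By (6), the optimal retention is at least $a\in(0.4,1]$ once the deficit reaches
$$y(a)=\frac83\arctan\frac35+\frac{125}{16}\log\frac{3.4}{5-4a}-\frac{25}4(a-0.4).$$

| Guaranteed retention $a$ | 0.6 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|
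| Deficit $y(a)$, rounded | 2.29 | 3.91 | 5.25 | 7.25 |

Here $L\approx7.252$ and $\Gamma\approx10.5$. On the part $[-10,-5.26]$ of their computational domain, the optimal retention is therefore exactly $1$. This remains true for every other environment allowed by Assumption 2.1.

### 8.2. Further remarks

Below the threshold, the retention interval $[M_a,1]$ can be replaced by $[\underline a(K-x),1]$ without changing the optimal strategy. By Theorems 6.3 and 7.1, its lower end cannot be raised further on either side of the threshold without information about the environment.

The artificial left boundary can also be removed. By (10), the solution on the whole line satisfies the exact condition
$$\dot p=\big(\theta I-(\theta^2I-2\tilde Q)^{1/2}\big)p$$
at $x=K-L$, with the principal square root. The location of this boundary does not depend on the environment.

Two questions remain open. We have not shown that cyclic environments are exactly extremal for each fixed $m$; Theorem 6.3 proves this only to order $1/m$. Also, the extremal examples use a regime in which $\kappa_i$ is close to zero, so a better bound may hold when $\bar P$ is bounded in advance.
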